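\documentclass[a4paper,12pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\def\E{{\mathbb E}}
\def\P{{\mathbb P}}
\def\rb{{\mathbb R}}
\def\w{{\mathbf w}}
\def\J{{\mathbf J}}
\def\bL{{\mathbf L}}
\def\bt{{\mathbf t}}
\def\G{{\mathcal G}}
\def\hw{\hat{w}}
\def\hJ{\hat{J}}
\def\eps{\varepsilon}
\def\sign{{\rm sign}}
\def\var{{\rm var}}
\def\idm{{\rm I}}
\def\mw{{\rm m}(\w)}
\let\le\leqslant
\let\ge\geqslant

\title{A Short Proof of Model Consistency\\ for the Bootstrapped Lasso}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider variable selection by the Bolasso, which runs the Lasso on $m$ bootstrap samples and keeps the variables that are never dropped. Bach (2009) bounded its probability of error, for resampled pairs and resampled residuals, using multivariate Berry-Esseen inequalities and matrix perturbation bounds. We give one elementary proof for both schemes, without Gaussian approximation. It rests on the observation that a coefficient which is pushed from negative to positive values has to stay at zero for a while. The resulting bound is stronger: with $n$ observations and $p$ variables, the term of order $p^3n^{-1/2}$ is replaced by one that decays faster than any power of $n$. The result for the high-dimensional two-step procedure follows.
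\end{abstract}

\section{Introduction}

The Lasso~\cite{lasso} produces sparse estimates, but it identifies the relevant variables only under a restrictive condition on the correlations of the design~\cite{zhaoyu,zou}. The \emph{Bolasso} of Bach~\cite{bach08,bach09} removes this condition by resampling. With a regularization parameter of order $n^{-1/2}$, a relevant variable is almost never dropped, while an irrelevant one is dropped from time to time. Only the relevant variables should therefore survive many bootstrap replications.

The first analysis~\cite{bach08} sketches a proof for random designs. It works with whole sign patterns, and its constants are exponential in the number $p$ of variables. The main result of~\cite{bach09} (Propositions~3.3 and~3.4 there) is a bound for fixed designs, for two types of bootstrap, with polynomial dependence on $p$. We know of no other proof of it. Related work has studied stability selection~\cite{stability,shah}, extensions of the algorithm~\cite{uoi}, and approximations for Gaussian designs~\cite{obuchi}. Note that neither bootstrap estimates the distribution of the Lasso consistently~\cite{lahiri,camponovo}, so that a direct argument is needed.

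The difficult step is a lower bound on the probability that one replication drops a given irrelevant variable. In~\cite{bach09}, the indicator of this event is smoothed and a multivariate Berry-Esseen inequality~\cite{gotze} is applied. Several matrix inverses and square roots must then be compared with their bootstrap versions, and the two schemes are treated separately.

In this paper, we use the intermediate value theorem instead. We tilt the resampling distribution so as to move the coefficient from negative to positive values. Its subgradient must then travel from $-1$ to $1$ at bounded speed, and the coefficient is zero all along the way. Integrating over the tilt gives the lower bound. The only other tools are scalar tail inequalities and the maximal coupling of two distributions.

We state the two ingredients in Section~\ref{sec:low} and the consistency result in Section~\ref{sec:support}. The formula printed in~\cite{bach09} has a sign slip and leaves a power of $p$ implicit; Section~\ref{sec:compare} derives the corrected formula and shows that both adjustments are forced. Section~\ref{sec:high} covers high-dimensional settings. The complete proof of the main result occupies Appendices~\ref{app:proba} to~\ref{app:main}.

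We keep the outer structure of the argument of~\cite{bach09}: one variable is treated at a time, conditionally on the data, and its least-square score is truncated. Exponential tilting goes back to Cram\'er~\cite{cramer}. Couplings that slightly perturb independent inputs are used in~\cite{chatterjee,bates,aronow} to bound the probability of short intervals or thin layers from \emph{above}; we use one to obtain a bound from below.

\paragraph{Notations}
We write $\|\cdot\|_2$ for the Euclidean and operator norms, $\|\cdot\|_\infty$ for the largest magnitude of an entry, and $e_j$ for the $j$-th basis vector. Sets in subscripts select subvectors and submatrices. The smallest magnitude of a nonzero entry of $w$ is ${\rm m}(w)$, with ${\rm m}(0)=\infty$.

\paragraph{The Lasso}
Given $y\in\rb^n$, a design $X\in\rb^{n\times p}$ with rows $x_i^\top$, and $\mu>0$, we let $\hw$ be a solution of
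\begin{equation}
\min_{w\in\rb^p}\ \frac1{2n}\|y-Xw\|_2^2+\mu\|w\|_1 ,
\end{equation}
chosen by any fixed rule if there are several. Its support is $\hJ$.

\section{Low-Dimensional Analysis}
\label{sec:low}

We use the fixed-design assumptions of~\cite{bach09}, with $X$ and $y$ rescaled:
\begin{itemize}
\item[\bf(A1)] \emph{Linear model}: $y=X\w+\eps$, where the $\eps_i$ are i.i.d.\ and centered. The support of $\w$ is $\J$.
\item[\bf(A2)] \emph{Subgaussian noise}: $\E\eps_i^2=1$, and $\E e^{t\eps_i}\le e^{\tau^2t^2/2}$ for all $t\in\rb$.
\item[\bf(A3)] \emph{Bounded design}: $\|x_i\|_\infty\le1$ for all $i$.
\item[\bf(A4)] \emph{Full rank}: the smallest eigenvalue $\lambda$ of $Q=\frac1nX^\top X$ is positive.
\end{itemize}
Throughout, we let
$$
q=\tfrac1nX^\top\eps,\qquad c=\mu\sqrt{np},\qquad a=\mu\sqrt n=\frac c{\sqrt p},\qquad B=\frac c{\sqrt\lambda}.
$$
Unspecified constants, including those in $O(\cdot)$, depend only on an upper bound $\kappa$ on $c$, $1/c$, $\tau$, $1/\lambda$ and $1/\mw$. The constants of~\cite{bach09} depend on the same quantities. (The noise is normalized there by a lower bound on its standard deviation, which only changes $\kappa$.)

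\subsection{The subgradient as a function of the noise}

The optimality condition of the Lasso is
\begin{equation}
\label{eq:kkt}
Q(w-\w)+\mu s=q,\qquad s\in\partial\|w\|_1,
\end{equation}
where $s\in\partial\|w\|_1$ means that $\|s\|_\infty\le1$ and that $s_j=\sign(w_j)$ whenever $w_j\ne0$. In terms of $v=\sqrt n\,Q^{-1/2}q$, it becomes
\begin{equation}
\label{eq:white}
\sqrt n\,Q^{1/2}(w-\w)+aQ^{-1/2}s=v,\qquad s\in\partial\|w\|_1 .
\end{equation}
By strong convexity, Eq.~\eqref{eq:white} has a unique solution $(w(v),s(v))$ for every $v\in\rb^p$. Note that $\|aQ^{-1/2}s\|_2\le B$. We need only the following properties (see proof in Appendix~\ref{app:opt}).

\begin{proposition}
\label{prop:lasso}
Assume {\bf(A3-4)}. Let $j\notin\J$, $f_j(v)=as_j(v)$ and $u_j=Q^{-1/2}e_j/\|Q^{-1/2}e_j\|_2$. Then:
\begin{itemize}
\item[(i)] if $|f_j(v)|<a$, then $w_j(v)=0$;
\item[(ii)] if $|u_j^\top v|>B$, then $f_j(v)=a\,\sign(u_j^\top v)$;
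\item[(iii)] $f_j$ is $1$-Lipschitz.
\end{itemize}
\end{proposition}

The set where variable $j$ is dropped thus contains a layer of thickness $2a$ which separates two half-spaces. The shape of this layer will play no role.

\subsection{Probability of hitting a separating layer}

A sum of small independent vectors falls in such a layer with a probability of at least Gaussian order (see proof in Appendix~\ref{app:layer}).

\begin{proposition}
\label{prop:layer}
Let $a,B>0$, let $u\in\rb^p$ be a unit vector, and let $f:\rb^p\to\rb$ be $1$-Lipschitz, with $f(v)=a\,\sign(u^\top v)$ whenever $|u^\top v|>B$. Let $V=v_0+\sum_{k=1}^n\eta_k$, where $v_0$ is fixed and the $\eta_k$ are independent and centered, with $\|\eta_k\|_2\le b$. Let $\Sigma$ be the covariance matrix of $V$, and let $h\ge|u^\top v_0|+B$. If, for some $R>2h+4$,
\begin{equation}
\label{eq:small}
4R^2\|\Sigma-\idm\|_2\le1,\qquad 8R^3b\le1,\qquad 2^{11}R^2b^2\sqrt n\,a^{-3}\le1,
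\end{equation}
then
$$
\P\big(|f(V)|\le a/2\big)\ge\frac a{70}\,e^{-h^2/2}.
$$
\end{proposition}

Note that, unlike a Berry-Esseen estimate, this bound has no additive error.

\section{Support Estimation by Intersection}
\label{sec:support}

\subsection{Bootstrapping pairs or residuals}

A replication $(X^*,y^*)$ is built from independent uniform indices $i_1,\dots,i_n$ in $\{1,\dots,n\}$. For \emph{pairs}, we take $(x_k^*,y_k^*)=(x_{i_k},y_{i_k})$. For \emph{residuals}, we take $x_k^*=x_k$ and $y_k^*=x_k^\top\hw+\hat\eps_{i_k}$, where $\hat\eps$ is the vector $y-X\hw$ with its average subtracted from each entry. The Lasso with parameter $\mu$ is run on $m$ replications, independent given the data, and $\hJ^\cap$ is the intersection of the $m$ supports. Our main result is the following (see proof in Appendix~\ref{app:main}).

\begin{proposition}
\label{prop:main}
Assume {\bf(A1-4)} and $n\ge p^6$. There is a constant $A$, depending only on $\kappa$, such that for both types of bootstrap and all $m\ge2$,
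\begin{equation}
\label{eq:main}
\P(\hJ^\cap\ne\J)\le m\,e^{-\sqrt n}+A\,e^{-n^{1/50}}+\frac{p^{3/2}}m\,e^{A\sqrt{\log m}} .
\end{equation}
\end{proposition}

We have not tried to optimize $A$ or the exponent $1/50$. Note that for fixed $p$ and $m=n^k$, the bound is $n^{-k+o(1)}$. The rate $n^{-1/2}$, believed in~\cite{bach09} to be the best possible, can thus be improved by using more replications.

\subsection{Recovering the original bound}
\label{sec:compare}

Let $m\ge3$ and $\rho=p^3n^{-1/2}+(\log m)/m$, and suppose that $\rho<1$. The function $\psi(t)=t\,e^{A\sqrt{\log(1/t)}}$ on $(0,1]$ increases to $e^{A^2/4}$ and then decreases to $1$. Hence $\psi(1/m)\le e^{A^2/4}\psi(\rho)$. Moreover, $e^{-n^{1/50}}=O(\rho)$ and $\rho\le\psi(\rho)$. Thus Eq.~\eqref{eq:main} implies
\begin{equation}
\label{eq:bach}
\P(\hJ^\cap\ne\J)\le mp\,e^{-\sqrt{n/p}}+A_4\,\rho^{\,1-A_5(2\log(1/\rho))^{-1/2}},
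\end{equation}
with $A_4=O(p^{3/2})$ and $A_5=\sqrt2A$. This is the bound of~\cite[Propositions~3.3 and~3.4]{bach09}, with $A_0=A_3=A_6=1$ and $A_7=3$, subject to two points of reading.

First, the exponent is printed there as $1+A_5(2\log\rho)^{-1/2}$, which is not real for $\rho<1$. The accompanying text treats the correction as a loss, as in Eq.~\eqref{eq:bach}. Second, the text describes the constants as polynomial in the dimension, although the statement does not display this dependence. The next proposition shows that the exponent must be smaller than one, and that no power of $p$ below $p^{3/2}$ suffices in $A_4$ (see proof in Appendix~\ref{app:lower}). It is not used elsewhere.

\begin{proposition}
\label{prop:lower}
Fix $c>0$, let the noise be standard normal, and let $n\to\infty$ by stacking copies of a fixed block of rows. For both types of bootstrap:
\begin{itemize}
\item[(a)] If the block consists of all vectors in $\{-1,1\}^p$, $\w=e_1$, and $m=\lceil p^\gamma\rceil$ with $1<\gamma<3/2$, then $\liminf_n\P(\hJ^\cap\ne\J)$ tends to one as $p\to\infty$.
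\item[(b)] If the block has rows $(1,0,1)$, $(0,1,1)$, $(0,0,1)$ and $\w=(1,1,0)^\top$, then $\liminf_n\P(\hJ^\cap\ne\J)\ge m^{-1}e^{(c-o(1))\sqrt{2\log m}}$ as $m\to\infty$.
\end{itemize}
\end{proposition}

\section{High-Dimensional Analysis}
\label{sec:high}

When $p$ may exceed $n$, we replace {\bf(A4)} by the following condition. It is the form in which the two high-dimensional assumptions of~\cite[Section~4.1]{bach09} are used, and $\omega$ may be taken to be the stability parameter defined there.
\begin{itemize}
\item[\bf(A5)] \emph{Stable sign pattern}: there are $\omega>0$ and $\bt\in\{-1,0,1\}^p$, with support $\bL\supset\J$ and $\bt_\J=\sign(\w_\J)$, such that $Q_{\bL,\bL}$ is invertible and $\Delta=-Q_{\bL,\bL}^{-1}\bt_\bL$ satisfies
$$
\|Q_{\bL^c,\bL}\Delta\|_\infty\le1-\omega,\qquad \bt_k\Delta_k\ge\omega\ \text{ for all }k\in\bL\setminus\J .
$$
\end{itemize}
In this section, $\lambda$ is the smallest eigenvalue of $Q_{\bL,\bL}$, $c=\mu\sqrt{n|\bL|}$, and $p\ge2$. The two-step procedure of~\cite{bach09} runs the Lasso with parameter $\mu\log p$, and then the Bolasso with parameter $\mu$ on the selected columns (see proof in Appendix~\ref{app:high}).

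\begin{proposition}
\label{prop:high}
Assume {\bf(A1-3)}, {\bf(A5)}, $n\ge|\bL|^6$ and $4c\log p\le\lambda\,\mw\sqrt n$. For both types of bootstrap and all $m\ge2$, the two-step procedure satisfies
\begin{multline*}
\P(\hJ^\cap\ne\J)\le2p\exp\Big(-\frac{c^2(\log p)^2\omega^2\lambda}{2\tau^2|\bL|}\Big)+2|\J|\exp\Big(-\frac{n\,\mw^2\lambda}{4\tau^2}\Big)\\
+m\,e^{-\sqrt n}+A\,e^{-n^{1/50}}+\frac{|\bL|^{3/2}}m\,e^{A\sqrt{\log m}} .
\end{multline*}
\end{proposition}

This implies~\cite[Proposition~4.2]{bach09}, read as in Section~\ref{sec:compare}. Note that the condition on $\log p$ costs nothing: when it fails, the term $mp\exp(-A_0\sqrt{n/|\bL|})$ in that bound exceeds one for $A_0=1/(4\kappa^3)$.

\section{Conclusion}

We have derived the model consistency of the Bolasso from the Lipschitz continuity of the subgradient and a one-parameter change of measure. The resampling scheme enters only through the mean, the covariance and the size of independent summands, which is why pairs and residuals can be treated together. The argument uses the invertibility of $Q$, and does not settle the question raised in~\cite{bach09} of bootstrapping residuals when $p>n$ without a first selection step.

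\appendix

\section{Probability results}
\label{app:proba}

\subsection{Concentration inequalities}
\label{app:conc}

We use the subgaussian, Bernstein and Hoeffding inequalities in the following forms~\cite[Chapter~2]{vershynin}. Here $C$ depends only on $\tau$, and the $Y_i$ are independent with values in $[-1,1]$:
\begin{align*}
\P\big(|\alpha^\top\eps|\ge t\big)&\le2e^{-t^2/(2\tau^2)} &&\text{if }\|\alpha\|_2\le1,\ t\ge0,\\
\P\big(|\textstyle\sum_i\alpha_i(\eps_i^2-1)|\ge t\sqrt n\big)&\le2e^{-t^2/C} &&\text{if }\|\alpha\|_\infty\le1,\ 0\le t\le\sqrt n,\\
\P\big(|\textstyle\sum_{i=1}^n(Y_i-\E Y_i)|\ge t\sqrt n\big)&\le2e^{-t^2/2} &&\text{if }t\ge0 .
\end{align*}
Since $\E|\eps_i|^3e^{|\eps_i|}$ is bounded in terms of $\tau$, Taylor's formula also gives
\begin{equation}
\label{eq:mgf}
\E e^{t\eps_i}\le\exp(t^2/2+C|t|^3)\qquad\text{for }|t|\le1 .
\end{equation}

\subsection{Proof of Proposition~\ref{prop:layer}}
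\label{app:layer}

Let $\xi_k=u^\top\eta_k$, $S=\sum_k\xi_k$ and $\Lambda(\theta)=\log\E e^{\theta S}$. For $|\theta|\le R$, let $\P_\theta$ have density $e^{\theta S-\Lambda(\theta)}$ with respect to $\P$. Under $\P_\theta$ the $\eta_k$ remain independent, and the law of $\eta_k$ is reweighted by
$$
D_{k,\theta}=e^{\theta\xi_k}/\E e^{\theta\xi_k}\in[e^{-2Rb},e^{2Rb}].
$$
Since $\var(Y)=\min_t\E(Y-t)^2$, the variance of any linear form in $\eta_k$ changes by a factor in the same interval. The covariance $\Sigma_\theta$ of $V$ under $\P_\theta$ thus lies between $e^{-2Rb}\Sigma$ and $e^{2Rb}\Sigma$. By the first two conditions in Eq.~\eqref{eq:small}, $\|\Sigma_\theta-\idm\|_2\le R^{-2}$.

Let $g(\theta)=\E_\theta V-v_0$. We have $g'(\theta)=\Sigma_\theta u$ and $\Lambda''(\theta)=u^\top\Sigma_\theta u$, and $g$, $\Lambda$, $\Lambda'$ vanish at zero. Hence, on $[-R,R]$,
\begin{equation}
\label{eq:path}
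\|g'\|_2\le2,\qquad \tfrac12\le u^\top g'=\var_\theta(S)\le2,\qquad \Lambda(\theta)\ge\tfrac12(\theta^2-1).
\end{equation}

\paragraph{Shifting $V$ makes it cross the layer.}
By Chebyshev's inequality, $|S|\le2$ with probability at least $1/2$. On this event,
$$
u^\top(V+g(R))\ge-|u^\top v_0|-2+R/2>B,
$$
and likewise $u^\top(V+g(-R))<-B$. The $2$-Lipschitz function $\theta\mapsto f(V+g(\theta))$ then goes from $-a$ to $a$. It therefore stays in $[-a/4,a/4]$ on an interval of length at least $a/4$. Taking expectations,
\begin{equation}
\label{eq:cross}
\int_{-R}^R\P\big(|f(V+g(\theta))|\le a/4\big)\,d\theta\ge\frac a8 .
\end{equation}

\paragraph{Tilting is close to shifting.}
We have $\partial_\theta D_{k,\theta}=(\xi_k-\E_\theta\xi_k)D_{k,\theta}$. By the Cauchy-Schwarz inequality and Eq.~\eqref{eq:path},
$$
\sum_k\E|\partial_\theta D_{k,\theta}|\le\sum_k\var_\theta(\xi_k)^{1/2}\le\sqrt{2n}.
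$$
The total variation distances $\frac12\E|D_{k,\theta}-1|$ thus sum to at most $R\sqrt n$. Fix $\theta$ and, independently for each $k$, couple $\eta_k$ maximally with a vector $\eta_k'$ having the tilted law, so that $\sum_k\P(\eta_k'\ne\eta_k)\le R\sqrt n$. Then $V'=v_0+\sum_k\eta_k'$ has the law of $V$ under $\P_\theta$. The difference $V'-V$ is a sum of independent vectors and has mean $g(\theta)$, so that
$$
\E\|V'-V-g(\theta)\|_2^2\le\sum_k\E\|\eta_k'-\eta_k\|_2^2\le4b^2R\sqrt n .
$$
By Chebyshev's inequality and the last condition in Eq.~\eqref{eq:small}, the distance from $V'$ to $V+g(\theta)$ exceeds $a/4$ with probability at most $64b^2R\sqrt n/a^2\le a/(32R)$. As $f$ is $1$-Lipschitz, Eq.~\eqref{eq:cross} gives, for the event $F=\{|f(V)|\le a/2\}$,
$$
\int_{-R}^R\P_\theta(F)\,d\theta\ge\frac a8-2R\cdot\frac a{32R}=\frac a{16}.
$$

\paragraph{Undoing the tilt.}
On $F$ we have $|u^\top V|\le B$, and so $|S|\le h$. By Eq.~\eqref{eq:path},
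$$
\frac a{16}\le\E\Big[1_F\int_\rb e^{\theta S-(\theta^2-1)/2}\,d\theta\Big]=\sqrt{2\pi e}\ \E\big[1_Fe^{S^2/2}\big]\le\sqrt{2\pi e}\ e^{h^2/2}\,\P(F).
$$
The result follows since $16\sqrt{2\pi e}<70$. \qed

\section{Proof of the optimization result}
\label{app:opt}

We prove Proposition~\ref{prop:lasso}. Part (i) holds by the definition of $\partial\|w\|_1$. For (ii), take the inner product of Eq.~\eqref{eq:white} with $u_j$. Since $\w_j=0$,
\begin{equation}
\label{eq:score}
u_j^\top v=\frac{\sqrt n\,w_j}{\|Q^{-1/2}e_j\|_2}+a\,u_j^\top Q^{-1/2}s .
\end{equation}
The last term is at most $B$ in magnitude. If $|u_j^\top v|>B$, then $w_j$ is therefore nonzero and has the sign of $u_j^\top v$.

Part (iii) is the usual nonexpansiveness of proximal maps~\cite{moreau}. Let $(w,s)$ and $(w',s')$ correspond to $v$ and $v'$. Subtract the two instances of Eq.~\eqref{eq:white} and take squared norms. The cross term $2a\sqrt n\,(w-w')^\top(s-s')$ is nonnegative, so that $a\|Q^{-1/2}(s-s')\|_2\le\|v-v'\|_2$. Finally, $|s_j-s_j'|\le Q_{jj}^{1/2}\|Q^{-1/2}(s-s')\|_2$ and $Q_{jj}\le1$. \qed

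\section{Proofs for bootstrapping pairs and residuals}
\label{app:main}

We may assume that $n$ exceeds any given function of $\kappa$, since otherwise $Ae^{-n^{1/50}}\ge1$ for a suitable $A$. Let $\ell=n^{1/50}$. Since $p\le n^{1/6}$,
\begin{equation}
\label{eq:delta}
\delta:=\ell^4p^{5/2}n^{-1/2}\le n^{-1/300}.
\end{equation}

Let $\P^*$ denote probability given $\eps$. The Lasso estimate $\hw^*$ of one replication, with support $\hJ^*$, satisfies Eq.~\eqref{eq:kkt} with $Q^*=\frac1nX^{*\top}X^*$ and $q^*=\frac1nX^{*\top}(y^*-X^*\w)$ in place of $Q$ and $q$. In both schemes, $q^*=\bar q+\frac1n\sum_k\zeta_k$, where the $\zeta_k$ are independent and centered under $\P^*$:
$$
\begin{array}{lll}
\text{pairs:}&\bar q=q,&\zeta_k=\eps_{i_k}x_{i_k}-q,\\[3pt]
\text{residuals:}\quad&\bar q=Q(\hw-\w)=q-\mu\hat s,\quad&\zeta_k=\hat\eps_{i_k}x_k .
\end{array}
$$
Here $\hat s$ is the subgradient associated with $\hw$ in Eq.~\eqref{eq:kkt}. Let $V=\sqrt n\,Q^{-1/2}q^*$, with mean $v_0=\sqrt n\,Q^{-1/2}\bar q$ and covariance $\Sigma$ under $\P^*$. For $j\notin\J$, let $Z_j=\sqrt n\,u_j^\top Q^{-1/2}q$, which is the standardized least-square estimate of $\w_j$. In both schemes,
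\begin{equation}
\label{eq:center}
|u_j^\top v_0|\le|Z_j|+B .
\end{equation}

\subsection{Concentration inequalities}

Put $x_{i0}=1$, and let $\G$ be the event that, for all $j,k\in\{0,\dots,p\}$,
$$
\|\eps\|_\infty\le\ell,\qquad\Big|\sum_i\eps_ix_{ij}\Big|\le\ell\sqrt n,\qquad\Big|\sum_i(\eps_i^2-1)x_{ij}x_{ik}\Big|\le\ell\sqrt n .
$$
These are $O(n)$ scalar conditions. By Appendix~\ref{app:conc}, each fails with probability at most $2e^{-\ell^2/C'}$, where $C'$ depends only on $\tau$. Hence $\P(\G^c)\le e^{-\ell}$.

\begin{lemma}
\label{lem:data}
On $\G$, we have $\|\bar q\|_\infty=O(\ell/\sqrt n)$, $\|\zeta_k\|_\infty\le2\ell$ and $\|\Sigma-\idm\|_2=O(\ell^2p/\sqrt n)$.
\end{lemma}

\begin{proof}
First, $\|\bar q\|_\infty\le\|q\|_\infty+\mu\le(\ell+c)/\sqrt n$.

For pairs, the bound on $\zeta_k$ is immediate, and
$$
Q^{1/2}(\Sigma-\idm)Q^{1/2}=\frac1n\sum_i(\eps_i^2-1)x_ix_i^\top-qq^\top .
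$$
This matrix has entries $O(\ell/\sqrt n)$, hence operator norm $O(\ell p/\sqrt n)$.

For residuals, $y_i-x_i^\top\hw=\eps_i-x_i^\top Q^{-1}\bar q$, and the average of the $\eps_i$ is at most $\ell/\sqrt n$ in magnitude. Thus $\|\hat\eps-\eps\|_\infty=O(\ell p/\sqrt n)$. This gives the bound on $\zeta_k$, and also $\Sigma=(\frac1n\sum_i\hat\eps_i^2)\,\idm=(1+O(\ell^2p/\sqrt n))\,\idm$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:main}}

We first consider a single replication.

\begin{lemma}
\label{lem:one}
On $\G$, we have:
\begin{itemize}
\item[(i)] $\P^*(\J\not\subset\hJ^*)\le e^{-\sqrt n}$;
\item[(ii)] if $j\notin\J$ and $|Z_j|+2B\le h\le\ell/3$, then $\P^*(j\notin\hJ^*)\ge\frac a{100}e^{-h^2/2}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $1\le t\le2n^{1/4}$. By Hoeffding's inequality, outside an event of $\P^*$-probability at most $4p^2e^{-t^2/2}$, we have $\|Q^*-Q\|_\infty\le t/\sqrt n$ and $\|q^*-\bar q\|_\infty\le2t\ell/\sqrt n$. Since $Q^*(\hw^*-\w)=q^*-\mu s^*$ with $\|s^*\|_\infty\le1$, this gives in turn
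\begin{equation}
\label{eq:rough}
\|Q^*-Q\|_2\le tp/\sqrt n\le\lambda/2,\qquad\|\hw^*-\w\|_2=O\big(t\ell\sqrt{p/n}\big).
\end{equation}

(i) Take $t=2n^{1/4}$. Then Eq.~\eqref{eq:rough} gives $\|\hw^*-\w\|_2=O(\ell n^{-1/6})<\mw$, so that $\J\subset\hJ^*$. The exceptional probability is $4p^2e^{-2\sqrt n}\le e^{-\sqrt n}$.

(ii) Take $t=\ell$. Moving the term in $Q^*-Q$ to the right-hand side of the optimality condition shows that
\begin{equation}
\label{eq:r}
\hw^*=w(V+r),\qquad\text{where }r=\sqrt n\,Q^{-1/2}(Q-Q^*)(\hw^*-\w).
\end{equation}
Under Eq.~\eqref{eq:rough}, $\|r\|_2=O(\ell^3p^{3/2}/\sqrt n)=O(a\delta)$, which is less than $a/2$. If moreover $|f_j(V)|\le a/2$, then $|f_j(V+r)|<a$ and $j\notin\hJ^*$, by Proposition~\ref{prop:lasso}.

We now apply Proposition~\ref{prop:layer} under $\P^*$ to $f_j$ and $u_j$, with
$$
\eta_k=n^{-1/2}Q^{-1/2}\zeta_k,\qquad b=2\ell\sqrt{p/(\lambda n)},\qquad R=\ell .
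$$
We have $h\ge|u_j^\top v_0|+B$ by Eq.~\eqref{eq:center}, and $R>2h+4$. By Lemma~\ref{lem:data}, the three left-hand sides in Eq.~\eqref{eq:small} are $O(\delta)$, hence at most one by Eq.~\eqref{eq:delta}. Therefore
$$
\P^*(j\notin\hJ^*)\ge\frac a{70}e^{-h^2/2}-4p^2e^{-\ell^2/2}\ge\frac a{100}e^{-h^2/2},
$$
where the last step uses $h\le\ell/3$.
\end{proof}

For $j\notin\J$, let $\pi_j(m)=\E[1_\G\,\P^*(j\in\hJ^*)^m]$. The union bound and Lemma~\ref{lem:one}(i) give
\begin{equation}
\label{eq:union}
\P(\hJ^\cap\ne\J)\le e^{-\ell}+m\,e^{-\sqrt n}+\sum_{j\notin\J}\pi_j(m).
\end{equation}

We can write $Z_j=\alpha^\top\eps$ with $\|\alpha\|_2=1$ and $\|\alpha\|_\infty\le\sqrt{p/(\lambda n)}$. For $0\le h\le\ell/3$, Eq.~\eqref{eq:mgf} gives $\E e^{\pm hZ_j}\le\exp(h^2/2+Ch^3\|\alpha\|_\infty)\le2e^{h^2/2}$. By Markov's inequality, $\P(|Z_j|>h-2B)\le4e^{-h^2/2+2Bh}$. Together with Lemma~\ref{lem:one}(ii), this yields
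\begin{equation}
\label{eq:trade}
\pi_j(m)\le\exp\Big(-\frac{am}{100}e^{-h^2/2}\Big)+4e^{-h^2/2+2Bh}.
\end{equation}

Suppose first that $m\le e^{2\ell}$, and let $\beta=100(\log m)/(am)$. If $\beta\le1$, choose $h\ge0$ such that $e^{-h^2/2}=\beta$. Then $h=O(\sqrt{\log m})=O(\sqrt\ell)$, so that $h\le\ell/3$, and Eq.~\eqref{eq:trade} gives $\pi_j(m)\le1/m+4\beta e^{2Bh}$. If $\beta>1$, then trivially $\pi_j(m)\le\beta$. Since $a=c/\sqrt p$, we get in both cases, for a suitable $A$,
$$
\pi_j(m)\le\frac{\sqrt p}m\,e^{A\sqrt{\log m}} .
$$
If $m>e^{2\ell}$, the bound just proved gives $\pi_j(m)\le\pi_j(\lfloor e^{2\ell}\rfloor)\le e^{-\ell}/p$. Substituting into Eq.~\eqref{eq:union} proves Proposition~\ref{prop:main}. \qed

\section{Proofs of lower bounds}
\label{app:lower}

We prove Proposition~\ref{prop:lower}. Fix $p$ and $m$, and let $V^1,\dots,V^m$ be the vectors $V$ of the $m$ replications. The vector $\sqrt n\,Q^{-1/2}q$ is standard normal. By Lemma~\ref{lem:data} and Lindeberg's theorem applied given $\eps$, this vector and $V^1-v_0,\dots,V^m-v_0$ converge jointly to independent standard normal vectors. The remainders $r$ in Eq.~\eqref{eq:r} tend to zero in probability. The error events below are defined by strict inequalities, so their probabilities in the limit are lower bounds for $\liminf_n\P(\hJ^\cap\ne\J)$.

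(a) Here $Q=\idm$. For $j\ge2$, we have $w_j(v)\ne0$ if and only if $|v_j|>a$, and $(v_0)_j$ is either $Z_j$ or $Z_j$ soft-thresholded at $a$. In the limit, the irrelevant variables thus survive independently. For large $p$, define $h>0$ by $e^{-h^2/2}=1/(2am)$. If $Z_j>h+2a$, each replication drops $j$ with probability at most $ae^{-h^2/2}=1/(2m)$. So $j$ survives with probability at least $\frac12\P(Z_j>h+2a)=p^{1/2-\gamma-o(1)}$. As $\gamma<3/2$, one of the $p-1$ irrelevant variables survives with probability tending to one.

(b) Here $Q^{-1}e_3=3(-1,-1,1)^\top$. With probability tending to one, $s_1=s_2=1$ in all $m+1$ Lasso problems. Eq.~\eqref{eq:score} then reads
$$
u_3^\top v=\sqrt{n/3}\,w_3+c(s_3-2).
$$
Hence $u_3^\top v>-c$ implies $w_3>0$, and $u_3^\top v_0\ge Z_3$ in both schemes. In the limit, variable $3$ thus survives whenever $Z_3+G_k>-c$ for all $k\le m$, where $Z_3,G_1,\dots,G_m$ are independent standard normal variables. Define $h$ by $\P(Z_3>h)=1/(2m)$, so that $h\sim\sqrt{2\log m}$. The probability of survival is at least
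$$
\P\big(\min_kG_k>-h\big)\,\P(Z_3>h-c)\ge\frac12\,e^{ch-c^2/2}\,\P(Z_3>h)=\frac{e^{ch-c^2/2}}{4m},
$$
as claimed. \qed

\section{Proof of the high-dimensional result}
\label{app:high}

We prove Proposition~\ref{prop:high}. The first step of the procedure is handled by the standard primal-dual construction~\cite{wainwright}, as in~\cite{bach09}. Let $\mu_1=\mu\log p$, and define
$$
N_\bL=Q_{\bL,\bL}^{-1}q_\bL,\qquad N_{\bL^c}=q_{\bL^c}-Q_{\bL^c,\bL}N_\bL .
$$
Each $N_k$ is a linear form in $\eps$. Its variance is $(Q_{\bL,\bL}^{-1})_{kk}/n$ for $k\in\bL$ and at most $Q_{kk}/n$ otherwise, hence at most $1/(n\lambda)$. By the subgaussian inequality, outside an event whose probability is at most the first two terms of the claimed bound,
$$
|N_k|<\mu_1\omega\ \text{ for }k\notin\J,\qquad|N_k|<\tfrac34\mw\ \text{ for }k\in\J .
$$
Assume these inequalities, and let $w_\bL=\w_\bL+N_\bL+\mu_1\Delta$ and $w_{\bL^c}=0$. We have $\mu_1\|\Delta\|_2\le\mu_1\sqrt{|\bL|}/\lambda\le\mw/4$, so that $\sign(w)=\bt$ by {\bf(A5)}. The vector $q-Q(w-\w)$ equals $\mu_1\bt_\bL$ on $\bL$. On $\bL^c$ it equals $N_{\bL^c}-\mu_1Q_{\bL^c,\bL}\Delta$, whose entries are less than $\mu_1$ in magnitude. Thus $w$ solves Eq.~\eqref{eq:kkt} with parameter $\mu_1$.

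All solutions share the same fitted values $Xw$, hence the same $s$, and so they vanish on $\bL^c$. Since $Q_{\bL,\bL}$ is invertible, $w$ is the only solution, and the first step selects exactly $\bL$. On this event, the procedure coincides with the Bolasso run on the fixed set of columns $\bL$. Proposition~\ref{prop:main} for these columns and the union bound conclude the proof. \qed

\end{document}
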